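# A near-linear resource-pair test and a stronger lower bound on the makespan for the Resource Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arkhipov, Battaïa and Lazarev bound the makespan of a project with time-dependent capacities by estimating how much of a pair of resources can be used before and after each moment. For $n$ tasks with given time windows and a horizon $T$, they spend $O(n^2T)$ operations on one pair. We reduce this to $O((n+m)\log n)$ arithmetic operations, where $m$ is the number of capacity breakpoints. We also show that one allocation maximizes all nonnegative, concave, homogeneous measures of work at once, which gives a stronger test costing $O(n(n+m))$ per pair. The complete algorithm, including pre-processing, is polynomial. Its bound is never below the earlier one, and the ratio between the two is unbounded. Finally, we prove that extending the underlying relaxation to two-sided windows, or to three resources, makes it as hard as general linear feasibility, under reductions linear in the size of the matrix.

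## 1. Introduction

We study the Resource Constrained Project Scheduling Problem (RCPSP) with time-dependent capacities. An instance has a set $N$ of $n\ge2$ tasks, a set $R$ of $r$ renewable resources and an acyclic precedence graph $G(N,E)$. Each task $j$ has the following integer data:

- a processing time $p_j\ge1$;
- a demand $a_{jX}\ge0$ for each $X\in R$;
- a release time $r_j\ge0$ and a deadline $D_j$, which may be infinite.

Resource $X$ has an integer capacity $c_X(t)\ge0$, constant on each unit slot. A feasible schedule runs every task without interruption between its release time and its deadline, and respects precedences and capacities. Let OPT be the minimum makespan and let $H\ge\max\{2,\mathrm{OPT}\}$ be a given integer. The capacities are listed at the $m$ points of $[0,H]$ where at least one of them changes, in increasing order. We put $K=n+m$.

Arkhipov, Battaïa and Lazarev (2019), abbreviated ABL below, compute a lower bound $LB_0$ on OPT in
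$$O\big(n^2r(n+m_0+r)\,H\log H\big)$$
operations. Here $m_0$ is the largest number of breakpoints of one resource, so $m\le rm_0$. We compute a bound $LB$ with $LB_0\le LB\le\mathrm{OPT}$, for which $LB/LB_0$ can be arbitrarily large. The costs for one trial horizon compare as follows.

| Part | ABL | This paper |
|---|---|---|
| Pre-processing | $O(rn^2(n+m_0)H)$ | $O(n^2\lvert E\rvert+rn(n^2+m)\log K)$ |
| Consumption test, all pairs | $O(r^2n^2H)$ | $O(r^2K\log n)$ |
| Test with all concave weights | not considered | $O(r^2nK)$ |

Both algorithms try $O(\log H)$ horizons. Like ABL, we count arithmetic operations and comparisons. All our numbers are rationals of polynomial length.

Section 2 reviews related work. Section 3 gives the algorithm and ends with the main result, Theorem 3. Section 4 examines the strength and the limits of the method, and Section 5 concludes.

## 2. Previous research

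**1. Bounds from one resource.** Baptiste, Le Pape and Nuijten (1999) analyse elastic relaxations and energetic reasoning. Carlier, Sahli, Jouglet and Pinson (2022) check the latter in $O(n\alpha(n)\log n)$ time. Deriving redundant resources from the given ones is an established way to strengthen such tests (Carlier & Néron, 2007; Sidorov, 2026). Our concave weights serve a similar purpose.

**2. Bounds from pairs of resources.** Lazarev, Tarasov and Arkhipov (2017) study the loading of a single slot. The forward and backward relaxations, the greedy allocation and the consumption test used here come from ABL. The same authors announced a polynomial-time calculation of bounds on resource usage in a workshop paper (2018). Its abstract, which is all we could consult, gives no running time. Using the geometric step of ABL once between consecutive breakpoints would cost $O(n^2K)$ per pair.

**3. Time-tabling.** Compulsory parts are due to Lahrichi (1982). Letort, Carlsson and Beldiceanu (2015) propagate them together with precedences in one direction of time. Mercier and Van Hentenryck (2007) study the cost of reaching fixed points of other scheduling rules. Lemma 1 gives the estimate we need for both directions together.

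**4. Linear programming.** The bounds of Brucker and Knust (2000) and of Baptiste and Demassey (2004) require large linear programs, and we do not claim to dominate them. For given windows, our relaxations are also linear programs, with $O(nK)$ variables. Linear programming has recently been shown to be strongly polynomial (OpenAI, 2026; see arXiv:2612.15390). Our contribution to the pair test is therefore its near-linear cost and its added strength, rather than polynomiality. Theorem 4 is in the spirit of the reductions of linear programming to two-commodity flow by Itai (1978) and by Ding, Kyng and Zhang (2022).

**5. Tools.** Our greedy step is the *shadow* of an atom in the sense of Beiglböck and Juillet (2016). We analyse it with potential functions, as Beiglböck, Hobson and Norgilas (2022) do for shadows. The double search in Lemma 2 follows the prune-and-search approach to chords of convex polygons (Kirkpatrick & Snoeyink, 1995). Parametric search is due to Megiddo (1979).

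## 3. An algorithm for finding a lower bound on the makespan

**Problem 1.** Given a real $T\in[0,H]$, is there a feasible schedule of makespan at most $T$?

The algorithm either *rejects* $T$, proving that the answer is negative, or *accepts* it. It keeps the four-part plan of ABL.

- **Procedure 1** tightens the time windows.
- **Procedure 2** computes an optimal fractional allocation for a pair of resources.
- **Procedure 3** compares the forward and backward allocations with the required work.
- **Procedure 4** finds the least accepted integer $T$.

### 3.1. Procedure 1: pre-processing

A *box* assigns to each task a nonempty interval $[e_j,l_j]$ of starting times. The initial values are $e_j=r_j$ and $l_j=\min\{D_j,T\}-p_j$. The *compulsory part* of $j$ is $I_j=[l_j,e_j+p_j)$, which may be empty. Shrinking the box can only enlarge it.

A time $t$ is *blocked* for $j$ if, for some resource $X$,
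$$a_{jX}+\sum_{i\ne j:\ t\in I_i}a_{iX}>c_X(t).$$
Task $j$ *fits* at $s$ if no time in $[s,s+p_j)$ is blocked for it. A box is *stable* if

- every task $j$ fits at $e_j$ and at $l_j$, and
- $e_j\ge e_i+p_i$ and $l_j\ge l_i+p_i$ for every arc $i\to j$.

A feasible schedule is a stable box with $e=l$.

The procedure first enforces the arc inequalities by longest paths, and rejects if an interval is empty. It then alternates forward and backward passes.

A **forward pass** starts with residual capacities equal to $c$ and handles the tasks in nondecreasing order of $l_j$. Predecessors come first in this order. For task $j$, it finds the least
$$s\ge\max\Big\{e_j,\ \max_{i\to j}(e_i+p_i)\Big\}$$
such that the residual capacities cover the demands of $j$ throughout $[s,s+p_j)$. If there is no such $s\le l_j$, it rejects. Otherwise it sets $e_j=s$ and subtracts the demands of $j$ on the new $I_j$.

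A **backward pass** is the mirror image in time and decreases the $l_j$. The procedure stops when a pass other than the first changes nothing.

**Lemma 1.** *Procedure 1 returns the largest stable box inside the initial one, and rejects if there is none. It takes $O(n^2|E|+rn(n^2+m)\log K)$ operations.*

**Proof.** *Correctness.* Let $(e^*,l^*)$ be a stable box inside the current box. Its compulsory parts contain the current ones, so $e_j^*$ is a possible value of $s$ when $j$ is handled. Hence no stable box is lost, and no rejection occurs if one exists.

After a forward pass, each $j$ fits at $e_j$. To see this, take $t\in[e_j,e_j+p_j)$. If $t<l_j$, all compulsory parts containing $t$ were subtracted before $j$ was handled. If $t\ge l_j$, then $t\in I_j$, and the claim holds because the residual capacities never become negative. The same is true of $l_j$ after a backward pass. The arc inequalities hold after every pass, so the final box is stable.

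*Number of passes.* Consider a completed forward pass, other than the first, that changes the box. Let $j$ be the first task it changes. Some $t\in[e_j,e_j+p_j)$ is now blocked for $j$ by the tasks already handled, although it was not blocked after the previous forward pass. So one of these tasks, say $i$, has acquired $t$ in its compulsory part. Since $e_i$ is unchanged,
$$e_j^{\rm old}\le t<l_i^{\rm old},\qquad l_i^{\rm new}\le t<e_j^{\rm new},$$
where "old" refers to the end of the previous forward pass. Thus the set $\{(i,j):l_i<e_j\}$ has gained an element. This set never loses elements, so there are $O(n^2)$ passes.

*Cost of the passes.* Store each residual capacity in a balanced tree with interval additions, minima and maxima. Updates and threshold searches cost $O(\log K)$. The subtractions are undone after each pass.

To find $s$, scan the resources repeatedly until a whole scan leaves $s$ unchanged. If the residual capacity of $X$ is below $a_{jX}$ at some $t\in[s,s+p_j)$, move $s$ to the first point after $t$ where it is at least $a_{jX}$. This skips no possible start. One scan costs $O(r\log K)$.

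Call the capacity breakpoints and the points $l_i$ *marks*. A residual capacity can drop only at a mark. Just after $X$ is examined, its residual capacity at $s$ is sufficient. Therefore, if $X$ moves $s$ in the next scan, then $s$ has passed a mark during these two scans.

For a fixed $j$, the value $s$ never decreases over all forward passes, and the marks never increase. So each of the $K$ marks is passed at most once, and $j$ needs $O(n^2+K)$ scans in total. Backward passes are symmetric. The remaining work is $O(|E|+rn\log K)$ per pass. ∎

### 3.2. Inner cycle: one allocation for all concave weights

Fix a box with $e_j\ge0$ and $l_j+p_j\le T$ in which the free capacities
$$c'_X(t)=c_X(t)-\sum_{j:\ t\in I_j}a_{jX}$$
are nonnegative. The box returned by Procedure 1 has these properties. The non-compulsory length of $j$ is $q_j=p_j-|I_j|$. Put
$$A_j(t)=\min\{q_j,(t-e_j)^+\},\qquad B_j(t)=\min\{q_j,(l_j+p_j-t)^+\}.$$
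These functions satisfy
$$\begin{aligned}A_j(t)+|I_j\cap[0,t)|&=\min\{p_j,(t-e_j)^+\},\\ B_j(t)+|I_j\cap[t,\infty)|&=\min\{p_j,(l_j+p_j-t)^+\}.\end{aligned}\tag{1}$$

A *forward scheme* for resources $X,Y$ (possibly equal) consists of continuous, piecewise linear, nondecreasing functions $u_j$ on $[0,T]$ such that
$$0\le u_j\le A_j,\qquad \sum_j a_{jZ}\,\dot u_j(t)\le c'_Z(t)\quad\text{for } Z=X,Y\text{ and almost all }t.$$
A *backward scheme* is defined likewise by nonincreasing functions with $0\le v_j\le B_j$ and $-\sum_ja_{jZ}\dot v_j\le c'_Z$. Thus $u_j(t)$ is work done before $t$, and $v_j(t)$ is work done after $t$.

A *weight* is a nonnegative, concave function $\varphi$ on $\mathbb R_+^2$ that is homogeneous of degree one. Examples are $x$, $y$ and $\min\{x,y\}$. The *$\varphi$-work* of $u$ at time $t$ is $\sum_j\varphi(a_{jX},a_{jY})u_j(t)$.

The *events* are $0$, $T$, the capacity breakpoints in $[0,T]$, and the points $e_j,l_j,e_j+p_j,l_j+p_j$. They divide $[0,T]$ into $O(K)$ *phases*. In each phase, $c'$ is constant and all $A_j,B_j$ are affine.

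Put $w_j=a_{jX}+a_{jY}$. Tasks with $w_j=0$ contribute no work and are ignored. Every other task is an *item* at position $\theta_j=a_{jY}/w_j\in[0,1]$. One unit of *mass* at position $\theta$ uses $1-\theta$ units of $X$ and $\theta$ units of $Y$.

We represent unused capacity by two *idle items*, at positions 0 and 1. The items are sorted by position, with the idle items at the two ends. Each item has a *stock* $b_j$. Initially the stock is 0 for tasks and $\int_0^T(c'_X+c'_Y)$ for idle items.

In a phase of length $\Delta$, the stock of each task first grows by the increment of $w_jA_j$ over the phase. Then we solve the following problem.

**Problem 2.** Remove from the stocks a total mass $M=\Delta(c'_X+c'_Y)$ whose mean position is $\bar\theta=c'_Y/(c'_X+c'_Y)$. If $M=0$, remove nothing.

We use the following rule.

1. Take as much as possible, up to $M$, from the items at position $\bar\theta$. Use tasks before an idle item.
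2. Suppose a mass $M'>0$ is still needed. Take mass $x^*$ from the items left of $\bar\theta$ and mass $y^*$ from those right of it, moving outwards on each side. Choose these masses so that
$$x^*+y^*=M',\qquad f_L(x^*)=f_R(y^*).\tag{2}$$
Here $f_L(x)$ is the integral of $|\theta-\bar\theta|$ over the first $x$ units on the left, and $f_R$ is defined likewise on the right.

Each idle stock is at least $M$ at the start of the phase. Hence step 2 occurs only if $0<\bar\theta<1$. In that case $f_L$ and $f_R$ are defined on $[0,M']$, vanish at 0, and are continuous and strictly increasing. So (2) has a unique solution.

Let $\theta_-$ and $\theta_+$ be the extreme positions from which mass is removed. The rule has two properties.

- **(a)** No stock remains strictly between $\theta_-$ and $\theta_+$.
- **(b)** If an idle item is used, no task at its position has stock left.

At each event, set $u_j^{XY}=A_j-b_j/w_j$, and interpolate linearly between events. This is a forward scheme, because $A_j$ is affine and $c'$ is constant in each phase.

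**Lemma 2.** *After $O(n\log n)$ operations of preparation, a phase can be processed in $O(\log n)$ operations, plus $O(\log n)$ for each $A_j$ whose slope changes.*

**Proof.** Put the items in the leaves of a balanced tree. Let $\rho_j$ be the current slope of $w_jA_j$, with $\rho_j=0$ for idle items. Each node stores the sums of $b_j$, $\theta_jb_j$, $\rho_j$ and $\theta_j\rho_j$ over its leaves.

Updates of the form $b_j\leftarrow\varepsilon b_j+\lambda\rho_j$, with $\varepsilon\in\{0,1\}$, are closed under composition and change the sums of a node in constant time. They can therefore be stored at nodes and passed to the children when needed. The growth of all stocks is one such update at the root. Emptying a range of items, changing one leaf, and step 1 of the rule each cost $O(\log n)$.

To solve (2), run two descents from the root, one for the item containing $x^*$ and one for the item containing $y^*$. A descent moves without a comparison if only one child has items on its side of $\bar\theta$. Otherwise the boundary between the two children defines a trial mass, $x$ or $y$. This mass and the value $f_L(x)$ or $f_R(y)$ are available from the sums accumulated along the descent.

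Suppose that $f_L(x)\ge f_R(y)$; the other case is symmetric.

- If $x+y\ge M'$, then $x^*\le x$. Indeed, $x^*>x$ would give $y^*>y$, and hence $x^*+y^*>M'$.
- If $x+y<M'$, then $y^*\ge y$. Indeed, $y^*<y$ would give $x^*<x$, and hence $x^*+y^*<M'$.

So one descent advances after a constant number of operations.

When one descent, say the left one, reaches a leaf, we know an interval that contains $x^*$ and on which $f_L$ is affine. For each further trial mass $y$, put $x=M'-y$. If $x$ lies outside that interval, the side of $y$ on which $y^*$ lies is known. Otherwise it is found by comparing $f_L(x)$ with $f_R(y)$.

Once both descents are at leaves, (2) is a linear equation. The removal empties one range and changes two leaves. ∎

Now let $\hat u$ be any forward scheme. At each event, give it the task stocks $\hat b_j=w_j(A_j-\hat u_j)\ge0$, and charge its unused capacity to the idle items. In every phase it then removes nonnegative amounts with total mass $M$ and mean position $\bar\theta$. Consequently, at every event,
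$$\sum_j b_j=\sum_j\hat b_j,\qquad \sum_j\theta_jb_j=\sum_j\theta_j\hat b_j.\tag{3}$$

**Lemma 3.** *At every event and for every $z\in[0,1]$,*
$$g(z):=\sum_j(b_j-\hat b_j)(\theta_j-z)^+=\sum_j(b_j-\hat b_j)(z-\theta_j)^+\ \ge\ 0 .$$

**Proof.** The two expressions agree by (3). We use induction on the phases, starting from $g=0$. The growth of the stocks is the same in both schemes, and nothing is removed if $M=0$. Let $M>0$.

For $z\ge\theta_+$, our removal does not change the first expression, and the removal made by $\hat u$ cannot decrease it. For $z\le\theta_-$, the same is true of the second expression.

On $[\theta_-,\theta_+]$, the new function $\sum_jb_j(\theta_j-z)^+$ is affine by (a), while $\sum_j\hat b_j(\theta_j-z)^+$ is convex. Thus $g$ is concave on this interval and nonnegative at its ends. ∎

For $0<z<1$, define
$$\psi_z(\theta)=\min\{(1-z)\theta,\ z(1-\theta)\}=(1-z)\theta-(\theta-z)^+.$$
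For a weight $\varphi$, the function $\psi(\theta)=\varphi(1-\theta,\theta)$ is concave and nonnegative. Interpolate it linearly between the item positions, and let $\kappa_z\ge0$ be the drop in slope at an interior item position $z$. For every task we get
$$\varphi(a_{jX},a_{jY})=\psi(0)\,a_{jX}+\psi(1)\,a_{jY}+\sum_z\kappa_z\,w_j\psi_z(\theta_j).\tag{4}$$

**Theorem 1.** *At every event and for every weight $\varphi$, the scheme $u^{XY}$ has maximum $\varphi$-work among all forward schemes for $X,Y$. For a constant number of weights, given by their values on the tasks, all these maxima can be computed in $O(K\log n)$ operations. The whole scheme can be listed in $O(nK)$ operations.*

**Proof.** By (4), it suffices to consider the functions $\psi_z$ and the consumptions of $X$ and $Y$.

By (3) and Lemma 3, $\sum_j(b_j-\hat b_j)\psi_z(\theta_j)=-g(z)\le0$. Since $\psi_z$ vanishes at the idle items, this says that
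$$\sum_jw_j\psi_z(\theta_j)(u^{XY}_j-\hat u_j)\ge0.$$

For the consumption of $X$, apply the second expression of Lemma 3 with a small $z>0$. It shows that our total stock at position 0 is at least that of $\hat u$. After a phase in which we use the idle item at 0, all our stock there is idle, by (b). So our idle stock at 0 is then at least that of $\hat u$. Phases in which we do not use this item preserve the inequality. Hence, at every event, we have left no more of $X$ unused than $\hat u$ has. The argument for $Y$ is symmetric.

Each $A_j$ changes slope at most twice, so Lemma 2 gives a total cost of $O(K\log n)$. For a given weight, also store in the tree the sums of $\psi(\theta_j)b_j$ and $\psi(\theta_j)\rho_j$ over the tasks. The work is the weighted total of arrivals minus the weighted stock, and both are maintained from the root. Reading all the stocks costs $O(n)$ per event. ∎

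Reversing time gives a backward scheme $v^{XY}$ with the corresponding properties.

### 3.3. Main cycle: the feasibility test

Procedure 3 works on the box returned by Procedure 1. It accepts $T$ if the following conditions hold at every event $t$. First, for every resource $X$,
$$\min_{Y}\sum_ja_{jX}u^{XY}_j(t)+\min_{Y}\sum_ja_{jX}v^{XY}_j(t)\ \ge\ \sum_ja_{jX}q_j.\tag{5}$$
Second, for every pair $X,Y$ and every weight $\varphi$,
$$\sum_j\varphi(a_{jX},a_{jY})\big(u^{XY}_j(t)+v^{XY}_j(t)-q_j\big)\ \ge\ 0.\tag{6}$$
Condition (5) is the consumption test of ABL, and (6) is the strengthening.

**Lemma 4.** *Take a box as in Section 3.2, with a forward scheme $u$ and a backward scheme $v$, possibly for different pairs. Any box containing it, with horizon $\tilde T\ge T$, has schemes $\tilde u,\tilde v$ for the same respective pairs such that*
$$\tilde u_j(t)+\tilde v_j(t)-\tilde q_j=u_j(t')+v_j(t')-q_j,\qquad t'=\min\{t,T\},$$
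*for all $j$ and all $t\in[0,\tilde T]$.*

**Proof.** Extend $u$ and $v$ as constants after $T$, and let $J_j=I_j\setminus\tilde I_j$. Set
$$\tilde u_j(t)=u_j(t)+|J_j\cap[0,t)|,\qquad \tilde v_j(t)=v_j(t)+|J_j\cap[t,\infty)|.$$
The added work uses exactly the capacity freed by the smaller compulsory parts. Since $\tilde e_j\le e_j$ and $\tilde l_j\ge l_j$, the identities (1) give $\tilde u_j\le\tilde A_j$ and $\tilde v_j\le\tilde B_j$. Finally, $\tilde q_j=q_j+|J_j|$. ∎

For the comparison with ABL, we recall two facts about their algorithm.

- Their pre-processing applies the arc inequalities and the time-tabling rule, which moves $e_j$ past a blocked time in $[e_j,e_j+p_j)$ and treats $l_j$ symmetrically. We read the maximum in their printed release-time rule as a minimum, as its validity requires.
- By their Theorem 1, their functions $U_{X|Y}$ and $U'_{X|Y}$ bound from above, at integer times, the consumption of $X$ in every forward and backward scheme for $X,Y$. Their test is (5) with these upper bounds in place of the sums on the left.

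**Theorem 2.** *Procedures 1–3 have the following properties.*

1. *If a feasible schedule of makespan at most $T$ exists, then $T$ is accepted.*
2. *If $T$ is accepted, then so is every larger horizon.*
3. *If an integer $T$ passes Procedure 1 and condition (5), then the test of ABL does not reject it.*
4. *Given the box, (5) can be checked in $O(r^2K\log n)$ operations, as can (6) for a constant number of weights per pair. Checking (6) for all weights takes $O(r^2nK)$ operations.*

**Proof.** Read (5) as one inequality for each choice of the two partner resources. Every inequality in (5) and (6) is then affine in $t$ on each phase. So if it holds at the events, it holds on all of $[0,T]$. By Lemma 4, it is satisfied by some schemes of any larger box. By Theorem 1, it is then satisfied at the events of that box by the computed schemes. Thus both conditions are inherited by larger boxes and horizons.

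A feasible schedule is a stable box with all $q_j=0$, and this box satisfies (5) and (6). By Lemma 1, the computed box contains it. This proves claim 1. The box computed for $T$ is contained in the box computed for any larger horizon, which proves claim 2.

The pre-processing rules of ABL preserve every stable box. Their pre-processing therefore succeeds, and its final box contains ours. By Lemma 4, that box has schemes satisfying the inequalities (5) at all times. Their upper bounds then satisfy these inequalities as well. This proves claim 3.

The first part of claim 4 follows from Theorem 1. For the second, fix a pair and an event, and put $s_j=w_j(u^{XY}_j+v^{XY}_j-q_j)$. By (4), it suffices to test the weights $x$ and $y$ and the inequalities
$$(1-z)\sum_{\theta_j\le z}s_j\theta_j+z\sum_{\theta_j>z}s_j(1-\theta_j)\ge0$$
at the interior item positions $z$. Prefix sums do this in $O(n)$ operations. ∎

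### 3.4. Search over the horizon

Let $LB$ be the least accepted integer, and put
$$W=n^2|E|+rn(n^2+m)\log K+r^2nK .$$

**Theorem 3.** *The bound satisfies $LB_0\le LB\le\mathrm{OPT}$. It can be computed in $O(W\log H)$ arithmetic operations. It can also be computed in $O(W^2)$ operations and one rounding, independently of $H$. In both cases, all numbers have polynomial length.*

**Proof.** The inequalities follow from Theorem 2. One horizon is tested in $O(W)$ operations, by Lemma 1 and Theorem 2. Acceptance is monotone, so binary search gives the first estimate.

For the second estimate we use parametric search. Procedures 1–3 multiply and divide times and masses only by coefficients formed from demands, capacity values and item positions. Hence, once the outcomes of the earlier comparisons are fixed, every computed quantity is an affine function of $T$.

Run the test with a symbolic $T$ in an open interval $(T_1,T_2)$, where $T_1$ is rejected and $T_2$ is accepted. Initially this interval is $(0,H)$. If the outcome of a comparison changes at a point inside the interval, test that point numerically and replace $T_1$ or $T_2$ by it. The comparison then has one outcome on the whole interval.

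After $O(W)$ numerical tests, the answer is constant on $(T_1,T_2)$. If it is acceptance, then $LB=\lfloor T_1\rfloor+1$. Otherwise $LB=\lceil T_2\rceil$.

It remains to bound the lengths. Procedure 1 produces times in a bounded range, each of which is an integer or $T$ plus an integer. With the comparisons fixed, a phase of Procedure 2 applies to the vector $(b,T,1)$ a rational matrix whose entries have length polynomial in the input. A product of $O(K)$ such matrices also has entries of polynomial length. This bounds the coefficients of the affine functions, their roots, and the numbers occurring in the numerical tests. ∎

For integer $T$, every pass that changes the box shortens an interval by at least one unit. The $O(n^2)$ passes in Lemma 1 may therefore be replaced by $O(\min\{n^2,nH\})$. Since $m\le H+1$, the binary-search version stays within the operation bound of ABL even for short horizons.

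## 4. Strength and limits of the test

### 4.1. An unbounded gain

**Proposition 1.** *For every integer $L\ge4$, there is an instance with six unit tasks and two resources in which $LB=\mathrm{OPT}=L+1$ and $LB_0\le4$. If either resource is deleted, the optimal makespan is at most 4.*

**Proof.** The capacities are as follows.

| Interval | $[0,1)$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,L)$ | $[L,\infty)$ |
|---|---|---|---|---|---|---|
| $(c_X,c_Y)$ | $(3,3)$ | $(3,1)$ | $(1,3)$ | $(3,3)$ | $(0,0)$ | $(3,3)$ |

Tasks 1, 2 and 3 have demand $(1,1)$ and release time 1, and they precede task 4. Tasks 4, 5 and 6 have demands $(1,0)$, $(1,0)$ and $(0,1)$, and release time 0. There are no deadlines.

For $4\le T\le L$, the largest stable box gives $[1,2]$ to tasks 1–3, $[2,3]$ to task 4, and $[0,3]$ to tasks 5 and 6. It has no compulsory parts.

Let $T=4$. In the four slots, run the task sets $\{5,6\},\{1\},\{2\},\{3,4\}$ as a forward scheme, and $\{3\},\{2\},\{1\},\{4,5,6\}$ as a backward scheme. Both use $(1,1),(1,1),(1,1),(2,1)$ in these slots, and both complete all tasks. So (5) holds, and $LB_0\le4$ by Theorem 2.

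Now take $4\le T\le L$, $\varphi=\min\{x,y\}$ and $t=3$. The required $\varphi$-work is 3. The forward work is at most 2 and the backward work is 0. So (6) fails, and $LB\ge L+1$. This makespan is attained by starting tasks 1–6 at $1,2,3,L,0,0$.

With only $X$, tasks 1–3 can run together in $[1,2)$. With only $Y$, they can run together in $[2,3)$. In both cases the project can end by time 4. ∎

The example uses only one additional weight, so the gain is already obtained by the $O(r^2K\log n)$ version of the test.

### 4.2. Two-sided windows and three resources

**Problem 3.** We are given a sequence of slots with rational capacity vectors, and unit tasks with rational demand vectors. Each task has a window of at least two consecutive slots. Can every task be divided fractionally among the slots of its window without exceeding any capacity?

Suppose there are two resources and all windows end at the last slot. Then Theorem 1, with $\varphi=x+y$, solves Problem 3 in near-linear time. We show what happens when either restriction is removed.

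**Theorem 4.** *Let $\Pi x=\beta,\ x\ge0$ be a system with integer coefficients, $h$ equations and $d$ real variables. In $O(hd)$ arithmetic operations on numbers of polynomial length, one can build an instance of Problem 3 with $O(hd)$ tasks and slots that is feasible exactly when the system is. The instance can be chosen to have either*

1. *two resources, or*
2. *three resources and windows that all end at the last slot.*

**Proof.** *Normal form.* If the system is feasible, Cramer's rule gives a solution with
$$\sum_kx_k\le\Gamma:=d\prod_i\Big(1+|\beta_i|+\sum_k|\pi_{ik}|\Big).$$
Add this inequality with a slack variable, and rescale so that it reads $\sum_kx_k=1$. Add multiples of this equation to the others, and repeat it if necessary. We may now assume that all $\pi_{ik}>0$, that $h\ge3$, and that the system implies $x\le1$.

*Common construction.* Column $\pi^k$ of $\Pi$ is represented by the $k$-th block of consecutive slots and by some *local* tasks. There are also *global* tasks, whose windows contain all slots. For now, task $j$ has a demand vector $a_j$ per unit of work, with positive first coordinate. Each slot $t$ has a price vector $y_t$, whose entries may have any sign.

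Let $\mu_j$ be the minimum of $y_t\cdot a_j$ over the window of $j$. Call $(j,t)$ *admissible* if slot $t$ of that window attains the minimum. Each block depends only on its index and its column, and is defined for every positive column. We will arrange the following properties.

- **(i)** Local tasks are admissible only in their own block. For global tasks, $a_j$ and $\mu_j$ do not depend on the entries of $\Pi$.
- **(ii)** Consider signed assignments on the admissible pairs of block $k$ that give zero load to every slot and zero total to every local task. They form a line, spanned by a vector $\gamma^k\ne0$.
- **(iii)** The totals of the global tasks in $\gamma^k$ form the vector $\Phi\pi^k$, where $\Phi$ is an injective linear map depending only on $h$.

Summing the zero slot loads of $\gamma^k$, first directly and then multiplied by the prices, gives
$$\sum_j(\Phi\pi)_j\,a_j=0,\qquad\sum_j(\Phi\pi)_j\,\mu_j=0\tag{7}$$
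for every positive column $\pi$. By linearity, (7) holds for all $\pi\in\mathbb R^h$.

Put $\xi^0_{jt}=\max\{0,-\gamma^k_{jt}\}$ in block $k$. Let the capacities be $c_t=\sum_j\xi^0_{jt}a_j$. Let the required work of task $j$ be $Q_j=\sum_t\xi^0_{jt}$, increased by $(\Phi\beta)_j$ if $j$ is global.

If $x$ solves the system, then the assignment equal to $\xi^0+x_k\gamma^k$ in block $k$ is nonnegative and feasible. In particular, if some $Q_j$ is negative, we may output a fixed infeasible instance.

Conversely, let $\xi$ be a feasible assignment. By (7), $\sum_jQ_ja_j=\sum_tc_t$, so $\xi$ exhausts all capacities. Using (7) again,
$$\sum_{j,t}\xi_{jt}\,(y_t\cdot a_j-\mu_j)=\sum_ty_t\cdot c_t-\sum_jQ_j\mu_j=0.$$
So $\xi$ uses only admissible pairs. By (i) and (ii), it equals $\xi^0+x_k\gamma^k$ in block $k$ for some $x_k$. The vector $\gamma^k$ is nonzero and has zero loads, so it has a positive entry, and this forces $x_k\ge0$. The global totals give $\Phi\Pi x=\Phi\beta$, and hence $\Pi x=\beta$.

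To obtain unit tasks, replace $a_j$ by $Q_ja_j$ and discard the tasks with $Q_j=0$. It remains to build the blocks. We omit the column index from $\pi_{ik}$.

*Two resources.* Put $\pi_0=\pi_{h+1}=0$ and $\alpha_i=\pi_{i-1}+\pi_i$ for $1\le i\le h+1$. Define
$$\sigma_0=0,\qquad \sigma_i=i+\frac{\alpha_i}{\alpha_i+\alpha_{i+1}}\quad(1\le i\le h),\qquad\sigma_{h+1}=h+2.$$
The global tasks have demands $(1,i)$ for $0\le i\le h+2$. The block has slots $1,\dots,h+1$. Its local tasks have demands $(1,\sigma_i)$ for $1\le i\le h$, and their window is the block.

Let $\chi$ be the concave piecewise linear function on $[0,h+2]$ that vanishes at both ends and whose slope changes only at $\sigma_1,\dots,\sigma_h$, dropping by $\pi_i(1/\alpha_i+1/\alpha_{i+1})$ at $\sigma_i$. For $1\le i\le h+1$,
$$2\chi(i)-\chi(i-1)-\chi(i+1)=\frac{\pi_{i-1}}{\alpha_i}+\frac{\pi_i}{\alpha_i}=1.$$
Hence $\chi(i)=i(h+2-i)/2$ at the integers, for every column.

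Choose the price of slot $i$ so that $y_i\cdot(1,\sigma)=\chi(\sigma)$ on $[\sigma_{i-1},\sigma_i]$. This affine function exceeds $\chi$ on the rest of $[0,h+2]$. So the admissible tasks of slot $i$ are those with second coordinates $\sigma_{i-1}$, $i$ and $\sigma_i$, and (i) holds.

A signed assignment with zero load on these three tasks is the list of slope jumps of a tent function. The tent is supported on $[\sigma_{i-1},\sigma_i]$ and has some signed height $\eta_i$ at $i$. Local task $i$ has total zero exactly when
$$\frac{\eta_i}{\sigma_i-i}+\frac{\eta_{i+1}}{i+1-\sigma_i}=0,$$
that is, when $\eta_i/\alpha_i=-\eta_{i+1}/\alpha_{i+1}$. This proves (ii), with $\eta_i=(-1)^i\alpha_i$. The sum of the tents then changes slope only at integers. So the global totals are the second differences of the sequence $(-1)^i\alpha_i$, extended by zeros. They determine $\alpha$, and hence $\pi$, which proves (iii).

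*Three resources.* The block has slots $1,\dots,h$, with indices read cyclically. Put
$$\nu_i=\big(1,\ i+\tfrac12\big)\quad(1\le i<h),\qquad \nu_h=-\big(1,\ \tfrac{h+1}2\big).$$
The global tasks have vectors $(1,i\pm\frac13,0)$ for $1\le i\le h$. Local task $i$ has vector $(\pi_i\nu_i,1)$, and its window runs from the start of its block to the last slot of the instance. Slot $i$ of block $k$ has price $(i^2,-2i,k)$.

Since $i^2-2i\sigma=(i-\sigma)^2-\sigma^2$, the two global tasks with index $i$ are admissible exactly in slot $i$ of each block. Local task $i$ is admissible exactly in slots $i$ and $i+1$ of its own block. This proves (i).

In (ii), the third coordinate forces a common multiple of the assignment that gives local task $i$ the amount $1$ in slot $i$ and $-1$ in slot $i+1$. For this assignment, the two global amounts in slot $i$ are the coordinates of $\pi_{i-1}\nu_{i-1}-\pi_i\nu_i$ in the basis $(1,i\pm\frac13)$. This proves (ii). For $h\ge3$ the vectors $\nu_{i-1}$ and $\nu_i$ are independent, which proves (iii).

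Finally, apply the invertible map $(a,a',a'')\mapsto(a+\Lambda a'',a'+\Lambda a'',a'')$, with $\Lambda=h\max_{i,k}\pi_{ik}$, to all task vectors. Apply its inverse transpose to the prices. This makes all demands nonnegative with positive first coordinate, fixes the global vectors, and preserves (i)–(iii).

In both constructions, each block and the vector $\Phi\beta$ are computed in $O(h)$ operations. ∎

A near-linear exact algorithm for either extension would therefore decide every $h\times d$ linear system with nonnegative variables in $(hd)^{1+o(1)}$ operations. We know of no such algorithm.

## 5. Conclusion

For given windows, the resource-pair test of ABL can be carried out in $O((n+m)\log n)$ operations per pair, and its extension to all concave weights in $O(n(n+m))$. The resulting bound is computable in polynomial time, dominates the earlier one, and can exceed it by any factor. Theorem 4 shows that an equally fast exact treatment of triples of resources, or of two-sided windows, would give a near-linear algorithm for general linear feasibility.

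The complete algorithm is not near-linear. For a fixed number of resources, its cost estimate is dominated by the pre-processing, which is the natural part to improve next. All results here are theoretical, and the gain on benchmark instances remains to be measured.

## References

- Arkhipov, D., Battaïa, O., & Lazarev, A. (2018). A new polynomial-time algorithm for calculating upper bounds on resource usage for RCPSP problem. *Workshop on Project Management and Scheduling*.
- Arkhipov, D., Battaïa, O., & Lazarev, A. (2019). An efficient pseudo-polynomial algorithm for finding a lower bound on the makespan for the Resource Constrained Project Scheduling Problem. *European Journal of Operational Research*, 275.
- Baptiste, P., & Demassey, S. (2004). Tight LP bounds for resource constrained project scheduling. *OR Spectrum*, 26.
- Baptiste, P., Le Pape, C., & Nuijten, W. (1999). Satisfiability tests and time-bound adjustments for cumulative scheduling problems. *Annals of Operations Research*, 92.
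- Beiglböck, M., Hobson, D., & Norgilas, D. (2022). The potential of the shadow measure. *Electronic Communications in Probability*, 27. arXiv:2008.09936.
- Beiglböck, M., & Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44.
- Brucker, P., & Knust, S. (2000). A linear programming and constraint propagation-based lower bound for the RCPSP. *European Journal of Operational Research*, 127.
- Carlier, J., & Néron, E. (2007). Computing redundant resources for the resource constrained project scheduling problem. *European Journal of Operational Research*, 176.
- Carlier, J., Sahli, A., Jouglet, A., & Pinson, E. (2022). A faster checker of the energetic reasoning for the cumulative scheduling problem. *International Journal of Production Research*, 60.
- Ding, M., Kyng, R., & Zhang, P. (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*.
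- Itai, A. (1978). Two-commodity flow. *Journal of the ACM*, 25.
- Kirkpatrick, D., & Snoeyink, J. (1995). Tentative prune-and-search for computing fixed-points with applications to geometric computation. *Fundamenta Informaticae*, 22.
- Lahrichi, A. (1982). Ordonnancements: la notion de "parties obligatoires" et son application aux problèmes cumulatifs. *RAIRO Recherche Opérationnelle*, 16.
- Lazarev, A., Tarasov, G., & Arkhipov, D. (2017). Estimating maximum resource load for resource-constrained project scheduling problem. *OPTIMA*.
- Letort, A., Carlsson, M., & Beldiceanu, N. (2015). Synchronized sweep algorithms for scalable scheduling constraints. *Constraints*, 20.
- Megiddo, N. (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4.
- Mercier, L., & Van Hentenryck, P. (2007). Strong polynomiality of resource constraint propagation. *Discrete Optimization*, 4.
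- OpenAI (2026). Preprint on strongly polynomial linear programming, as cited in *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390.
- Sidorov, K. (2026). On inferring cumulative constraints. arXiv:2602.15635.
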